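# GLOBAL OPTIMALITY OF SEQUENTIAL LINEAR PROGRAMMING FOR $\ell_1-\ell_2$ PENALIZED LEAST ABSOLUTE DEVIATION REGRESSION AND ITS SIGNAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qin and Zhang proposed to estimate a $\kappa$-sparse vector $x^*\in\mathbb R^m$ from $n$ observations by least absolute deviation (LAD) with the nonconvex penalty $\lambda(\|x\|_1-\gamma\|x\|_2)$, computed through a sequence of linear programs. We show that the number $\tau=\gamma\lambda\kappa/(n\|x^*\|_2)$ decides whether this method solves the nonconvex problem from every starting point. For correlated Gaussian designs, and with no moment assumption on the noise, the objective has a single stationary point with probability $1-O(\tau+1/n)$. The algorithm then reaches it exactly after $O(\log m)$ linear programs. Boundedly many suffice if $m$ grows and $\tau$ decays polynomially in $n$. Conversely, for isotropic designs in a sparse regime, spurious local minimizers exist with probability bounded away from zero whenever $\tau$ is bounded away from zero, and the expected number of local minimizers is at least exponential in $\tau$. This happens although the population objective is strongly convex near $x^*$.

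**Key words:** *least absolute deviation, nonconvex penalty, sequential linear programming, global optimality, spurious local minimizers*

**Mathematics Subject Classification:** *90C26, 62J07, 65K10, 60D05*

## 1 Introduction

Statistical guarantees for nonconvex estimators usually concern a global minimizer, while algorithms are usually known only to find a stationary point. The gap is especially hard to close when the loss is piecewise linear, as it often is in robust regression.

Consider the regression problem
$$y=Ax^*+z,\qquad A\in\mathbb R^{n\times m},\qquad \|x^*\|_0=\kappa\ge1,\qquad m\ge n\ge2 .$$
Qin and Zhang [14] combined the penalized LAD estimator [2, 17] with the $\ell_1-\ell_2$ penalty [19]. After their weight matrix is absorbed into $A$, the model reads
$$\min_x F(x)=g(x)-h(x),\qquad g(x)=\|y-Ax\|_1+\lambda\|x\|_1,\quad h(x)=\gamma\lambda\|x\|_2, \tag{1.1}$$
and we allow any $\gamma\in(0,1]$. Their algorithm repeatedly linearizes $h$ and solves the resulting linear program. They bound the error of a global minimizer and show that the algorithm stops at a stationary point. In [14, Remark 4.5] they report that two or three iterations usually suffice, and assert that the output is optimal with high probability. The argument given there shows only that a global minimizer solves its own subproblem. We ask when the assertion is true.

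For smooth losses, uniqueness of the stationary point is proved by showing that the empirical curvature dominates the concavity of the penalty [10, 11]. This cannot work for (1.1), because $F$ is concave wherever $g$ is affine. Results for nonconvex quantile regression instead show that an algorithm finds the oracle estimator, using penalties that are flat at the true nonzero coefficients [6], sometimes together with smoothing [15]. The $\ell_1-\ell_2$ least squares problem is NP-hard [13], and recent algorithms for it provably reach a neighborhood of $x^*$ [8]. Almost sure uniqueness of the global minimizer is known in many nonconvex models [4], but it does not exclude other stationary points.

The closest work is that of Wang, Díaz and Jiang [18]. For noiseless robust phase retrieval in fixed dimension, they show that spurious local minimizers appear near the population saddles with probability bounded away from zero. They ask when benign population geometry does transfer to a nonsmooth empirical objective, and they leave noise and growing dimension open. We answer this question for (1.1), where spurious minimizers turn out to arise without any population saddle.

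Put
$$\rho=\frac{\gamma\lambda}{\|x^*\|_2},\qquad \tau=\frac{\rho\kappa}{n}. \tag{1.2}$$
Near $x^*$, the curvature of $h$ is of order $\rho$ and that of the expected loss is of order $n$. The smooth theory therefore suggests the condition $\rho\ll n$. The correct condition is $\tau\ll1$, which is stricter by a factor $\kappa$. We prove the following.

(a) $F$ grows quadratically around its global minimizer, with a constant of order at least $n/\kappa$ (Theorem 3.2).

(b) With probability $1-O(\tau+1/n)$, $F$ has only one stationary point, and the algorithm of [14] reaches it exactly from every starting point. We bound the number of linear programs explicitly (Theorem 4.4). No irrepresentability condition or lower bound on individual coefficients is needed.

(c) Under the assumptions of Section 5, and for $\tau\ge1/n$, a spurious local minimizer exists with probability at least $c\tau/(\tau+\log(2+1/\tau))$. The expected number of local minimizers is at least exponential in $\tau$ (Theorem 5.6).

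(d) Under the same assumptions, the algorithm is globally optimal from every starting point with probability tending to one if and only if $\tau\to0$ (Corollary 5.7).

For example, let $\gamma$ be fixed, $\lambda\asymp\sqrt{n\log m}$, and let all nonzero coefficients be of order $b$. Then the threshold is $b\asymp\sqrt{\kappa\log m/n}$.

Section 2 contains the assumptions and standard estimates. Sections 3 and 4 prove (a) and (b), Section 5 proves (c) and (d), and Section 6 concludes.

**Notation.** The rows of $A$ are $a_i$, its columns are $A_j$, and $S=\operatorname{supp}(x^*)$. We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max(s,0)$. The coordinate vectors are $\mathbf e_j$. A local minimizer is *spurious* if it is not global.

## 2 Preliminaries and Assumptions

Sections 2–4 use the following conditions.

**(A1)** The rows $a_i$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.

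**(A2)** The $z_i$ are i.i.d. and independent of $A$. Their density $f$ is absolutely continuous, with $f(0)>0$ and $\int|f'|<\infty$.

**(A3)** $C_0\sqrt{n\log m}\le\lambda\le n/(C_0\sqrt{\kappa\log n})$ and $\|x^*\|\ge C_0\lambda\sqrt\kappa/n$.

These cover Gaussian and Cauchy noise, the Toeplitz covariance used in [14], and fixed weights bounded above and below. The constants $c,C,C_1$ depend only on $L$ and $f$. The constant $C_0$ is chosen last and is sufficiently large.

Let $r_0=C_1\lambda\sqrt\kappa/n$ and $\mathcal B=\{x:\|x-x^*\|\le r_0\}$. By (A3), $r_0\le\|x^*\|/2$, and both $r_0\sqrt{\log n}$ and $\rho\sqrt\kappa/n$ are as small as we wish. For $x\in\mathbb R^m$, $v\in\partial h(x)$ and $x'\in\mathcal B$,
$$\|v-\nabla h(x')\|\le 2\gamma\lambda\|x-x'\|/\|x'\|\le4\rho\|x-x'\|. \tag{2.1}$$

Our basic device is to linearize the observations with large noise. For $\zeta>0$, define
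$$I=\{i:|z_i|\le\zeta\},\qquad \sigma^2=n-|I|,\qquad t=\sum_{i\notin I}\operatorname{sgn}(z_i)a_i,$$
$$\mathcal L(w)=\sum_{i\in I}\big(|z_i-\langle a_i,w\rangle|-|z_i|\big)-\langle t,w\rangle .$$
Given $z$ and the rows in $I$, the *tilt* $t$ has law $N(0,\sigma^2\Sigma)$. Moreover,
$$-\sum_{i=1}^n\operatorname{sgn}(z_i)\langle a_i,w\rangle\le\mathcal L(w)\le\|z-Aw\|_1-\|z\|_1, \tag{2.2}$$
with equality on the right if $|\langle a_i,w\rangle|\le\zeta$ for all $i\notin I$.

Until Section 5, $\zeta$ is a constant such that $f\ge f(0)/2$ on $[-\zeta,\zeta]$ and $P(|z_1|\le\zeta)\le1/4$. The mean $\Lambda=E\mathcal L$ vanishes at $0$ together with its gradient, and
$$\nabla^2\Lambda(w)=2nE\big[f(\langle a_1,w\rangle)1_{\{|\langle a_1,w\rangle|\le\zeta\}}a_1a_1^T\big]. \tag{2.3}$$
For $\|w\|\le r_0$, the eigenvalues of this matrix lie in $[cn,Cn]$.

**Lemma 2.1.** *Fix $w_0\in\mathbb R^m$, an index set $T$, and $b_1,b_2,s\ge0$. Put $Z(e)=(\mathcal L-\Lambda)(w_0+e)-(\mathcal L-\Lambda)(w_0)$. With probability at least $1-e^{-s^2}$,*
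$$\sup_{\|e_T\|\le b_1,\ \|e_{T^c}\|_1\le b_2}|Z(e)|\le C\sqrt n\Big(b_1\sqrt{|T|}+b_2\sqrt{\log m}+(b_1+b_2)s\Big).$$

*Proof.* Observation $i$ contributes to $\mathcal L$ a 1-Lipschitz function of $\langle a_i,w\rangle$. By symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12], the moment generating function of the supremum is bounded, at positive arguments, by that of $4(b_1\|Y_T\|+b_2\|Y\|_\infty)$, where $Y\sim N(0,n\Sigma)$. Gaussian concentration gives the result. □

The next lemma is a standard localization; compare [2, 17].

**Lemma 2.2.** *With probability at least $1-C/m$, we have $\|t\|_\infty\le\lambda$, and every $w$ with*
$$\mathcal L(w)+\lambda(\|x^*+w\|_1-\|x^*\|_1)\le\lambda\|w\| \tag{2.4}$$
*satisfies $\|w\|<r_0$ and $\|w\|_1\le6\sqrt\kappa\,r_0$. In particular, for all $\|v\|\le\lambda$, every minimizer of $g-\langle v,\cdot\rangle$ lies in $\mathcal B$.*

*Proof.* By Gaussian tail bounds we may assume $\|t\|_\infty\le\lambda$ and $\|\sum_i\operatorname{sgn}(z_i)a_i\|_\infty\le\lambda/2$. Then (2.2) and (2.4) give $\|w_{S^c}\|_1\le3\|w_S\|_1+2\|w\|$, so $\|w\|_1\le6\sqrt\kappa\|w\|$.

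By convexity, (2.4) is preserved when $w$ is scaled down. It is thus enough to exclude $\|w\|=r_0$. Apply Lemma 2.1 with $w_0=0$, $T=\emptyset$, $b_1=0$, $b_2=6\sqrt\kappa r_0$ and $s=\sqrt{\log m}$. For such a $w$ we get $cnr_0^2\le\Lambda(w)\le3\lambda\sqrt\kappa r_0$, which is false when $C_1$ is large.

Finally, if $x$ minimizes $g-\langle v,\cdot\rangle$, then $w=x-x^*$ satisfies (2.4) by (2.2). □

The minimizers in Lemma 2.2 exist, because $g-\langle v,\cdot\rangle$ is polyhedral and nonnegative.

## 3 Quadratic Growth Bound

A Gaussian tilt forces quadratic growth on an arbitrary function. The following lemma is a quantitative Gaussian form of Jensen's lemma from the theory of viscosity solutions [5, Lemma A.3].

**Lemma 3.1.** *Let $U$ be continuous on a compact set $\mathcal D\subset\mathbb R^m$, let $\mu>0$, and let $t\sim N(0,\Omega)$ with $\Omega$ nonsingular. Let $e(t)$ minimize $U(e)-\frac\mu2\|e\|^2-\langle t,e\rangle$ on $\mathcal D$. Let $\mathcal G$ be the set of $t$ for which some $\hat e\in\mathcal D$ satisfies*
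$$U(e)-\langle t,e\rangle\ge U(\hat e)-\langle t,\hat e\rangle+\tfrac\mu2\|e-\hat e\|^2\quad\text{for all }e\in\mathcal D.$$
*Then*
$$P(t\notin\mathcal G)\le\mu E|\langle\Omega^{-1}t,e(t)\rangle|+\tfrac{\mu^2}2E\langle\Omega^{-1}e(t),e(t)\rangle .$$

*Proof.* Put $\Theta(t)=t+\mu e(t)$. Completing the square shows that $\Theta(t)\in\mathcal G$, with $\hat e=e(t)$. Adding the optimality inequalities at $t$ and $t'$ gives $\langle t-t',e(t)-e(t')\rangle\ge0$. Hence $\|\Theta(t)-\Theta(t')\|\ge\|t-t'\|$.

Thus $\Theta^{-1}$ is 1-Lipschitz and does not increase volume. If $p$ is the density of $t$, it follows that
$$P(t\in\mathcal G)\ge\int p(\Theta(t))\,dt=E\exp\Big(-\mu\langle\Omega^{-1}t,e(t)\rangle-\tfrac{\mu^2}2\langle\Omega^{-1}e(t),e(t)\rangle\Big).$$
Now use $e^{-s}\ge1-s$. □

**Theorem 3.2.** *Assume (A1)–(A3) and let $\mu>0$. With probability at least $1-C\mu\kappa/n-C/n$, the conclusions of Lemma 2.2 hold and $F$ has a global minimizer $\hat x\in\mathcal B$ such that*
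$$F(x)\ge F(\hat x)+\tfrac\mu2\|x-\hat x\|^2\quad\text{for all }x\in\mathcal B. \tag{3.1}$$

*Proof.* We may assume that $\mu/n$ is below a small constant, since otherwise the claim is trivial. Write $Q(w)=\lambda\|x^*+w\|_1-h(x^*+w)$.

We first study the population problem. Let $w_0$ minimize $\Lambda+Q$ on $\|w\|\le r_0$. Comparison with $w=0$ gives $cn\|w_0\|^2\le2\lambda\sqrt\kappa\|w_0\|$, so $w_0$ is an interior point. Therefore
$$\xi=\big(\nabla h(x^*+w_0)-\nabla\Lambda(w_0)\big)/\lambda$$
is a subgradient of $\|\cdot\|_1$ at $x^*+w_0$. By (2.3), $\|\xi\|\le C\sqrt\kappa$. The deterministic set $T=\{j:|\xi_j|>1/2\}$ thus has at most $C\kappa$ elements.

Put $\mathcal N(e)=n\|e\|^2+\lambda\|e_{T^c}\|_1$. The vector $x^*+w_0$ vanishes off $T$, and $\Lambda-h(x^*+\cdot)$ is $cn$-strongly convex on the ball. Hence
$$(\Lambda+Q)(w_0+e)-(\Lambda+Q)(w_0)\ge c\,\mathcal N(e)\quad\text{on }\mathcal D=\{e:\|w_0+e\|\le r_0\}. \tag{3.2}$$

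Next let $e$ minimize $(\mathcal L+Q)(w_0+e)-\frac\mu2\|e\|^2$ on $\mathcal D$. By (3.2), $c\,\mathcal N(e)\le|Z(e)|$. For $b\ge C\kappa$, apply Lemma 2.1 with $b_1=\sqrt{b/n}$, $b_2=b/\lambda$, and $s$ a small multiple of $\min(\sqrt b,\lambda/\sqrt n)$. This gives
$$P\big(b/2<\mathcal N(e)\le b\big)\le e^{-cb}+m^{-6}.$$
Since $\mathcal N\le2m^2$ on $\mathcal D$, summing over dyadic $b$ yields $E\mathcal N(e)^2\le C\kappa^2$. Thus $E\|e\|^2\le C\kappa/n$, and by Cauchy–Schwarz,
$$E|\langle\Sigma^{-1}t,e\rangle|\le E\Big[\|(\Sigma^{-1}t)_T\|\sqrt{\mathcal N(e)/n}+\|\Sigma^{-1}t\|_\infty\,\mathcal N(e)/\lambda\Big]\le C\kappa .$$

We have $\sigma^2\ge n/2$ with probability at least $1-e^{-cn}$. On this event apply Lemma 3.1 with $\Omega=\sigma^2\Sigma$, conditionally on $z$ and the rows in $I$. Except with probability $C\mu\kappa/n+e^{-cn}$, the minimizer $\hat w$ of $\mathcal L+Q$ on the ball satisfies
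$$(\mathcal L+Q)(w)\ge(\mathcal L+Q)(\hat w)+\tfrac\mu2\|w-\hat w\|^2\quad\text{for }\|w\|\le r_0. \tag{3.3}$$

It remains to undo the linearization. The point $\hat w$ is determined by $z$, $t$ and the rows in $I$. Given these, for $i\notin I$ the vector $\operatorname{sgn}(z_i)a_i$ is Gaussian with mean $t/\sigma^2$ and covariance at most $\Sigma$. Since $\hat w$ satisfies (2.4), with probability at least $1-C/n$,
$$\max_{i\notin I}|\langle a_i,\hat w\rangle|\le\|t\|_\infty\|\hat w\|_1/\sigma^2+Cr_0\sqrt{\log n}\le Cr_0^2+Cr_0\sqrt{\log n}\le\zeta .$$
By (2.2), $F(x^*+w)\ge\|z\|_1+(\mathcal L+Q)(w)$, with equality at $\hat w$. So (3.3) gives (3.1) for $\hat x=x^*+\hat w$.

Finally, take any $x\in\mathbb R^m$ and $v\in\partial h(x)$. A minimizer $x'$ of $g-\langle v,\cdot\rangle$ lies in $\mathcal B$ and has $F(x')\le F(x)$. Hence $\hat x$ is a global minimizer. □

## 4 Algorithm and Convergence Analysis

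We consider the algorithm of [14] with an arbitrary starting point. The choice in [14] is $x^0=v^0=0$.

**Algorithm 4.1.** *Sequential linear programming*

Step 0. Choose $x^0\in\mathbb R^m$ and set $k=0$.

Step 1. Choose $v^k\in\partial h(x^k)$ and any minimizer $x^{k+1}$ of $g-\langle v^k,\cdot\rangle$.

Step 2. Stop if $x^{k+1}=x^k$. Otherwise increase $k$ by one and return to Step 1.

A stopped sequence is continued as a constant. A point $x$ is *stationary* if $\partial g(x)\cap\partial h(x)\ne\emptyset$, that is, if Step 1 can map it to itself.

Fix $q\in(0,1/3]$ and put $\mu=8\rho/q$. Let $\mathcal E$ be the event that (3.1) and the last assertion of Lemma 2.2 hold.

**Lemma 4.2.** *On $\mathcal E$, if $v\in\partial h(x)$ and $x'$ minimizes $g-\langle v,\cdot\rangle$, then $\|x'-\hat x\|\le q\|x-\hat x\|$.*

*Proof.* Since $x'\in\mathcal B$, the optimality of $x'$ and the convexity of $h$ give
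$$\tfrac\mu2\|x'-\hat x\|^2\le F(x')-F(\hat x)\le\langle v-\nabla h(\hat x),x'-\hat x\rangle .$$
Now apply (2.1). □

To obtain exact termination, we separate $\hat x$ from the other vertices.

**Lemma 4.3.** *The probability that $\mathcal E$ holds and one of the hyperplanes $\{\langle a_i,x\rangle=y_i\}$, $\{x_j=0\}$ has distance in $(0,m^{-3}]$ from $\hat x$ is at most $C/m$.*

*Proof.* Fix $A$ and put $s=m^{-3}$. Suppose that a set of noise vectors meets every line $\{z+\theta b:\theta\in\mathbb R\}$ in a set of $\theta$ of diameter at most $\ell$. Along a line, the density of $z$ is bounded by its total variation. The set therefore has probability at most $\ell\|b\|_1\int|f'|$.

Below, primes refer to a second noise vector $z'$, and $\mathcal E$ holds for both $z$ and $z'$.

Let $z'=z+\theta\mathbf e_i$ with $\theta>0$, and suppose that the $i$th residuals of $\hat x$ and $\hat x'$ both lie in $(0,s\|a_i\|]$. Near $\hat x$ we have $g'=g+\theta$, so $\hat x$ is stationary for $F'$. Lemma 4.2 gives $\hat x=\hat x'$, whence $\theta\le s\|a_i\|$.

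Now let $z'=z+\theta A_j$ with $\theta>0$, and suppose $\hat x_j,\hat x_j'\in(0,s]$. For $x$ near $\hat x$ we have $g'(x+\theta\mathbf e_j)=g(x)+\lambda\theta$. So $\hat x+\theta\mathbf e_j$ minimizes $g'-\langle\nabla h(\hat x),\cdot\rangle$. By Lemma 4.2, its distance $d$ from $\hat x'$ satisfies $d\le q\|\hat x-\hat x'\|\le q(d+\theta)$. Thus $d\le\theta/2$. This gives $\hat x_j'\ge\theta/2$, so $\theta\le2s$.

Negative residuals and coordinates are treated symmetrically. The total probability is at most $Cs\,(nE\|a_1\|+mE\|A_1\|_1)\le C/m$. □

**Theorem 4.4.** *Assume (A1)–(A3) and let $q\in(0,1/3]$. With probability at least $1-C\tau/q-C/n$, the following hold.*

(i) *$F$ has exactly one stationary point $\hat x$. It is the global minimizer, and $\|\hat x-x^*\|\le C_1\lambda\sqrt\kappa/n$.*

(ii) *Every run of Algorithm 4.1 satisfies $\|x^{k+1}-\hat x\|\le q\|x^k-\hat x\|$, and*
$$x^k=\hat x\quad\text{for all }k\ge1+\frac{3\log m}{\log(1/q)} .$$

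*Proof.* By Theorem 3.2, $P(\mathcal E)\ge1-C\tau/q-C/n$. Lemma 4.2 gives (i) and the contraction.

For $k$ as in (ii), every solution of the linear program defining $x^k$ lies within $2r_0q^{k-1}<m^{-3}$ of $\hat x$. Each extreme point of this solution set lies on $m$ linearly independent hyperplanes from Lemma 4.3. Outside the event of that lemma, all of these hyperplanes contain $\hat x$. So the solution set is $\{\hat x\}$. □

**Remark 4.5.** If $m\le n^a$ and $\tau\le n^{-\varepsilon}$, take $q=n^{-\varepsilon/2}$. With probability tending to one, the exact global minimizer is then reached after $1+\lceil6a/\varepsilon\rceil$ linear programs. The number of iterations is bounded independently of the dimensions, in line with the observations in [14].

## 5 Spurious Local Minimizers

We now show that $\tau\to0$ is necessary. Consider a sequence of problems with $n\to\infty$, $\Sigma=\mathrm{Id}$ and a fixed density satisfying (A2). Assume

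**(B)** $\kappa\to\infty$, $\ \lambda\ge C_0\sqrt{n\log m}$, $\ \lambda(\kappa+\log n)=o(n)$, and $\ \min_{j\in S}|x_j^*|\ge C_0(\lambda+\sqrt{n\kappa})/n$.

For large $n$, these conditions imply (A3), $\tau\le\sqrt\kappa$ and $\rho=o(n)$. They allow both $\tau\to0$ and $\tau\to\infty$.

Call $x\ne0$ a *sharp local minimizer* if $\nabla h(x)$ lies in the interior of $\partial g(x)$. Such a point is a strict local minimizer, and Algorithm 4.1 cannot leave it. That many such points might exist was suggested by an analogy with the nonconvex perceptron [7].

### 5.1 Reduction to the support

We restrict all vectors to $S$ and regard them as elements of $\mathbb R^\kappa$. Put $\alpha=\sqrt\kappa+2\sqrt{\log n}$. In the construction of Section 2, let now $\zeta\to0$ so slowly that $\lambda\alpha^2=o(n\zeta)$. Then $\alpha r_0=o(\zeta)$ and $\alpha^2=o(\sqrt n)$.

Write $N=|I|$ and $\nu=N/\zeta$. With probability $1-o(1)$, we have $\nu=(2f(0)+o(1))n$, $\sigma^2=(1-o(1))n$, and $\|a_i\|\le\alpha$ for all $i\in I$. We condition on such an $I$ and on these norm bounds. The variables $a_i,z_i$ $(i\in I)$ and $t$ are then independent, with the following laws:

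- $a_i$ has the density $\pi$ of a standard Gaussian vector conditioned on $\|a_i\|\le\alpha$;
- $z_i$ has a density $f_\zeta=(1+o(1))/(2\zeta)$ on $[-\zeta,\zeta]$;
- $t$ has the density $p$ of $N(0,\sigma^2\mathrm{Id})$.

Let $\tilde h(x)=\gamma\lambda(\|x\|^2/\|x^*\|+\|x^*\|/4)$ for $\|x\|\le\|x^*\|/2$, and $\tilde h=h$ elsewhere. The *reduced objective* is $G(w)=\Gamma(w)-\langle t,w\rangle-H(w)$, where
$$\Gamma(w)=\sum_{i\in I}|z_i-\langle a_i,w\rangle|,\qquad H(w)=\tilde h(x^*+w)-\lambda\langle\operatorname{sgn}x^*,w\rangle .$$
The function $H$ is convex, and
$$\|\nabla H(w)-\nabla H(w')\|\le\min(2\rho\|w-w'\|,\,2\lambda). \tag{5.1}$$

On $\|w\|\le r_0$, the function $E\Gamma$ is rotation invariant and has Hessian $\nu(\mathrm{Id}+o(1))$. For $C_1$ large, the minimizer $w_0$ of $E\Gamma-H$ on this ball therefore has $\|w_0\|\le r_0/2$. It satisfies
$$\nabla E\Gamma(w_0)=\nabla H(w_0)=\lambda\big(\gamma x_0/\|x_0\|-\operatorname{sgn}x^*\big),\qquad x_0=x^*+w_0,$$
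and the left side is the scalar multiple $(1+o(1))\nu w_0$. Hence $\|w_0\|_\infty\le3\lambda/\nu$ and $\|x_0\|\le\|x^*\|$. Put
$$\mathcal C=\{w:\|w-w_0\|<6\sigma\sqrt\kappa/\nu\},\qquad\Delta(w)=\nabla H(w)-\nabla H(w_0).$$
By (B), every $w\in\mathcal C$ has $\|w\|\le r_0$ and $\operatorname{sgn}(x^*+w)=\operatorname{sgn}x^*$.

Almost surely, the hyperplanes $\langle a_i,w\rangle=z_i$ are in general position and no line of their arrangement passes through $-x^*$. Every point that is not a vertex then lies inside a segment on which $G$ is strictly concave. So the local minimizers of $G$ are almost surely the vertices $v$ at which
$$t=-\nabla H(v)-\sum_{i\in I}u_ia_i . \tag{5.2}$$
Here the residuals $r_i=z_i-\langle a_i,v\rangle$ vanish on a set $B$ of $\kappa$ indices, $|u_i|<1$ on $B$, and $u_i=\operatorname{sgn}r_i$ off $B$.

We also use the reduced objective with $N-1$ observations, keeping $\nu,\sigma,w_0$ and $\mathcal C$ unchanged.

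**Lemma 5.1.** *Condition on the reduced data, and suppose $\|t\|\le5\sigma\sqrt\kappa$. Let $v\in\mathcal C$ be a local minimizer of $G$. With conditional probability $1-o(1)$, uniformly in the data, $F(x^*+\cdot)-G$ is constant on $\mathcal C$ and $x^*+v$ is a sharp local minimizer of $F$ on $\mathbb R^m$.*

*Proof.* For $i\notin I$, the vector $\operatorname{sgn}(z_i)a_i$ is conditionally Gaussian with mean $t/\sigma^2$ and covariance at most $\mathrm{Id}$. All these vectors have norm at most $2\alpha$ with probability $1-o(1)$. Since $\alpha r_0=o(\zeta)$, the first claim follows from (2.2).

Extend $u$ by $u_i=\operatorname{sgn}z_i$ for $i\notin I$. The columns outside $S$ are independent of $u$. Hence $\max_{j\notin S}|\langle A_j,u\rangle|<\lambda$ with probability at least $1-2me^{-\lambda^2/(2n)}$. Together with (5.2), this places $\nabla h(x^*+v)$ in the interior of $\partial g(x^*+v)$. □

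**Lemma 5.2.** *There is an event $\mathcal A$ of probability $1-o(1)$, depending only on $(a_i,z_i)_{i\in I}$, on which the following holds uniformly for $\|t\|\le4\sigma\sqrt\kappa$. The function $G$ is coercive. Its stationary points, and the minimizers of $\Gamma-\langle t+\nabla H(w_0),\cdot\rangle$, all equal $w_0+t/\nu+o(\sqrt{\kappa/n})$. The same is true after any one observation is deleted.*

*Proof.* Let $Z(e)$ be the increment of $\Gamma-E\Gamma$ from $w_0$ to $w_0+e$. Symmetrization and contraction give $E\sup_{\|e\|\le r}|Z(e)|\le4r\sqrt{N\kappa}$. Summing over $r=2^k\sqrt{\kappa/n}$, $k\ge0$, we obtain
$$E\sup_e\frac{|Z(e)|}{\kappa+n\|e\|^2}\le C\sqrt{N/n}=o(1).$$
Deleting one observation changes the increment of $\Gamma$ by at most $\alpha\|e\|=o(\kappa+n\|e\|^2)$. So with probability $1-o(1)$, with or without a deletion,
$$\Gamma(w_0+e)-\Gamma(w_0)-\langle\nabla H(w_0),e\rangle=\tfrac\nu2\|e\|^2+o(\kappa+n\|e\|^2)\quad\text{for }\|e\|\le r_0/2. \tag{5.3}$$
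For $\|e\|\ge r_0/2$, convexity shows that the left side is at least $\nu r_0\|e\|/5$. This exceeds $(\|t\|+2\lambda)\|e\|$ when $C_1$ is large, so $G$ is coercive by (5.1).

Each point $w_0+e$ in the statement minimizes $\Gamma-\langle s+\nabla H(w_0),\cdot\rangle$, where $s=t$ or $s=t+\Delta(w_0+e)$. Therefore $\|e\|<r_0/2$. Comparing $e$ with $s/\nu$ in (5.3) gives $\|e-s/\nu\|=o(\sqrt{\kappa/n}+\|s\|/n)$. Since $\|s-t\|\le2\rho\|e\|=o(n)\|e\|$, the result follows. □

The radius of $\mathcal C$ is $o(\|x^*\|)$. Thus on $\mathcal C$ we have $\nabla^2H=\rho_0\Pi+o(\rho)$, where $\rho_0=\gamma\lambda/\|x_0\|\ge\rho$ and $\Pi$ is the projection onto $x_0^\perp$. Consequently, if $\|s\|\le4\sigma\sqrt\kappa$ and $w=w_0+s/\nu+o(\sqrt{\kappa/n})$, then
$$\frac{\langle s,\Delta(w)\rangle}{\sigma^2}=\frac{\rho_0\|\Pi s\|^2}{\nu\sigma^2}+o(\tau). \tag{5.4}$$
If $s$ has density $p$, the right side is at least $(1-o(1))\tau/(2f(0))$ with probability $1-o(1)$.

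**Lemma 5.3.** *With $N$ or $N-1$ observations, the expected number of local minimizers of $G$ in $\mathcal C$ is at most $e^{C\tau}$. With $N$ observations, it is at least $(1-o(1))\exp\{(1-o(1))\tau/(2f(0))\}$, even if they are counted only when $\|t\|\le5\sigma\sqrt\kappa$.*

*Proof.* Let $w(s)$ minimize $\Gamma-\langle s+\nabla H(w_0),\cdot\rangle$. When it exists, it is a unique vertex for almost every $s$. Up to null sets, a vertex $v$ satisfies (5.2) exactly when $w(t+\Delta(v))=v$. Substitute $s=t+\Delta(v)$ for each vertex. The expected number becomes
$$E\Big[1_{\{w(s)\in\mathcal C\}}\exp\Big(\frac{\langle s,\Delta(w(s))\rangle}{\sigma^2}-\frac{\|\Delta(w(s))\|^2}{2\sigma^2}\Big)\Big],$$
where $s$ has density $p$ and is independent of $\Gamma$.

On $\mathcal C$ we have $\|\Delta\|\le C\tau\sigma/\sqrt\kappa$. The expectation is therefore at most $E\exp(C\tau\|s\|/(\sigma\sqrt\kappa))\le e^{C\tau}$. The lower bound follows from Lemma 5.2, (5.4) and $\|\Delta\|^2/\sigma^2\le C\tau^2/\kappa=o(\tau)$. □

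### 5.2 Geometry at a local minimizer

The expectation in Lemma 5.3 might come entirely from rare events. To exclude this, we first show that a local minimizer can be improved only at a very short distance. For a local minimizer $v$ of $G$, set
$$D(v)=\sup\{\|w-v\|:G(w)<G(v)\},\qquad X_j(v)=\#\{i:0<|r_i|\le j/\nu\},$$
with $\sup\emptyset=0$. Let $\mathbb Q(\cdot)$ denote the expected number of local minimizers $v\in\mathcal C$ with a given property, counted only when $\|t\|\le5\sigma\sqrt\kappa$.

We use the following case of a theorem of Ball and Pajor [1]. If vectors in a Hilbert space satisfy $\|q_k\|\le\beta k^{-3/4}$, then their absolutely convex hull can be covered by $\exp(C(\beta/\varepsilon)^{4/5})$ balls of radius $\varepsilon$.

**Lemma 5.4.** *With $N$ or $N-1$ observations, for large $n$ and $C(1+\tau)\le j\le\lambda$,*
$$\mathbb Q(D>j/\nu)\le e^{-cj},\qquad\int X_j1_{\{X_j>2j\}}\,d\mathbb Q\le e^{-cj}.$$

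*Proof.* Let $\delta$ be a small absolute constant. For now, let $j$ be any number between a large constant and $4\lambda/\delta^2$. Put $R=j/\nu$ and $J=\lceil\delta j\rceil$.

For each $B$, change variables from $(z,t)$ to $(v,u_B,(r_i)_{i\notin B})$. The counting measure then has the Kac–Rice density
$$\det(A_B)^2\;p(t)\prod_{i}\pi(a_i)f_\zeta(\langle a_i,v\rangle+r_i), \tag{5.5}$$
where $A_B$ has rows $a_i$, $i\in B$, and $t$ is given by (5.2). Without the restriction on $t$, its mass over $v\in\mathcal C$ is at most $e^{C\tau}$. All conditional laws below refer to this unrestricted measure. We call an event *negligible* if its $\mathbb Q$-measure is at most $Ce^{C\tau-cj}$.

Start from a configuration with $\|t\|\le5\sigma\sqrt\kappa$, and vary $a_i$ or $u_i$ for $k=O(\lambda)$ indices with $|r_i|\le R$. Then $t$ moves by at most $2k\alpha$, so $\log p(t)$ changes by $O(k\alpha\sqrt{\kappa/n}+k^2\alpha^2/n)=o(k)$. Each affected factor $f_\zeta$ changes by a factor $1+o(1)$. So these factors alter the conditional densities used below only by $e^{o(k)}$.

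*Small residuals.* Given the signs of the residuals and all other variables, the $|r_i|$, $i\notin B$, are independent. Each is at most $R$ with probability $(1+o(1))j/N$. Since $\kappa=o(N)$, Chernoff's bounds show that $X_j<j/2$ is negligible. They also give the second assertion of the lemma.

In the next three steps assume $J<\kappa$.

*Multipliers.* Number $B$ as $1,\dots,\kappa$ so that the slacks $s_k=1-|u_k|$ increase. Any $k$ specified slacks are all at most $s$ with conditional probability at most $(2s)^k$. Hence $s_k<k/(20\kappa)$ has $\mathbb Q$-measure at most
$$e^{C\tau}\binom\kappa k\Big(\frac k{10\kappa}\Big)^k\le e^{C\tau}(e/10)^k .$$
Outside a negligible event,
$$s_k\ge k/(20\kappa)\quad\text{for all }k>J. \tag{5.6}$$

*Interpolated rows.* For $J<k\le\kappa$, let $\ell_k$ be the distance from $a_k$ to the span of $\{a_l:J<l\le\kappa,\ l\ne k\}$. This span has codimension $J+1$. By (5.5), the conditional density of $a_k$ is $(1+o(1))\langle a,\omega\rangle^2\pi(a)$, where $\omega$ is a unit normal to the other $\kappa-1$ rows. Note that $|\langle a_k,\omega\rangle|\le\ell_k$. With $x=\sqrt{J/k}/100$, the conditional probability of $\ell_k^2\le xJ$ is therefore at most
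$$2J\,P(\chi^2_{J+1}\le xJ)\le2J(ex)^{(J+1)/2}\le2J\,6^{-J}(J/k)^2 .$$
Summing over $k$, we find that outside a negligible event,
$$\ell_k\ge J^{3/4}k^{-1/4}/10\quad\text{for all }k>J. \tag{5.7}$$

*Directions of slow growth.* Define
$$\mathcal K=\Big\{w:\|w\|\le1,\ \sum_{J<k\le\kappa}k|\langle a_k,w\rangle|\le20J^2\Big\}.$$
Let $(a_k^\vee)$ be the dual basis of $(a_k)_{J<k\le\kappa}$ in their span, so that $\|a_k^\vee\|=1/\ell_k$. The projection of $\mathcal K$ onto this span lies in the absolutely convex hull of the vectors $20J^2a_k^\vee/k$. Under (5.7), their norms are at most $200J^{5/4}k^{-3/4}$.

By the Ball–Pajor bound, this projection has entropy at most $CJ\varepsilon^{-4/5}$. It lies in the unit ball, so Dudley's integral bounds its Gaussian width by $C\sqrt J$. The orthogonal complement has dimension $J$. Thus, for a standard Gaussian vector $Y$,
$$E\sup_{w\in\mathcal K}\langle Y,w\rangle\le C\sqrt J. \tag{5.8}$$
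If $J\ge\kappa$, let $\mathcal K$ be the unit ball, for which (5.8) is immediate.

*Nearby hyperplanes.* Take the first $k=\lceil j/2\rceil$ indices with $0<|r_i|\le R$, and put $b_i=u_ia_i$. Given all other variables, $\mathcal K$ is fixed, and the joint density of these $b_i$ is at most $e^{o(k)}$ times the standard Gaussian density.

Let $c_1=E(Y_1-1)_+>0$. For standard Gaussian $b_i$, symmetrization, contraction and (5.8) show that
$$\inf_{w\in\mathcal K,\ \|w\|=1}\ \sum_i(\langle b_i,w\rangle-1)_+$$
has mean at least $c_1k-C\sqrt{kJ}$. This is at least $3c_1k/4$ when $\delta$ is small. The infimum is a $\sqrt k$-Lipschitz function of $(b_i)$. By Gaussian concentration, it is at least $c_1k/2$ outside a negligible event.

*Conclusion.* Put
$$\varphi(w)=\sum_{i\in B}s_i|\langle a_i,w\rangle|+2\sum_{i\notin B}\big(u_i\langle a_i,w\rangle-|r_i|\big)_+ .$$
By (5.1) and (5.2),
$$G(v+w)-G(v)\ge\varphi(w)-\min(\rho\|w\|^2,\,2\lambda\|w\|). \tag{5.9}$$
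Let $\|w\|=1$. If $w\notin\mathcal K$, then (5.6) gives $\varphi(Rw)\ge R\delta^2j^2/\kappa$. If $w\in\mathcal K$, the preceding step gives $\varphi(Rw)\ge Rc_1k\ge R\delta^2j$. Since $\varphi$ is convex and $\varphi(0)=0$, outside a negligible event we have
$$\varphi(w)\ge\delta^2j\min(1,j/\kappa)\|w\|\quad\text{whenever }\|w\|\ge j/\nu. \tag{5.10}$$

Now let $C(1+\tau)\le j\le\lambda$. Apply (5.10) at the levels $j'=j,2j,4j,\dots$, up to the first level $j_*\ge2\lambda/\delta^2$. At each level,
$$2\rho/\nu\le C\tau/\kappa\le\delta^2\min(1,j'/\kappa).$$
So $\varphi(w)\ge\rho\|w\|^2$ for $j'/\nu\le\|w\|\le2j'/\nu$. For $\|w\|\ge j_*/\nu$ we have $\varphi(w)\ge2\lambda\|w\|$, because $j_*\ge\kappa$. By (5.9), $D(v)\le j/\nu$. The exceptional events have total measure at most $e^{-cj}$. □

### 5.3 A jump identity and the lower bound

Let $G^\circ$ be the reduced objective with $N-1$ observations. Call it *regular* if its tilt has norm at most $4\sigma\sqrt\kappa$, it is coercive, and all its local minimizers lie in $\mathcal C$. Adding an observation $(a,z)$ and subtracting $a$ from the tilt produces
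$$G(w)=G^\circ(w)+z+2(\langle a,w\rangle-z)_+ . \tag{5.11}$$
For a local minimizer $v$ of $G^\circ$, define
$$M_v(a)=\inf\Big\{\langle a,w-v\rangle-\tfrac12\big(G^\circ(v)-G^\circ(w)\big):\ G^\circ(w)<G^\circ(v)\Big\},$$
with $M_v=\infty$ if $v$ is global. By (5.11), a point $v$ with $z>\langle a,v\rangle$ minimizes $G$ globally if and only if it minimizes $G^\circ$ locally and
$$0<z-\langle a,v\rangle\le M_v(a). \tag{5.12}$$
Distinct vertices almost surely have distinct values of $G^\circ$, so these intervals of $z$ are disjoint. For an independent $a$ with density $\pi$ and $0<R\le\infty$, put
$$\mathcal W_R=E\Big[1_{\{G^\circ\text{ regular}\}}\sum_{v\text{ spurious}}\min\big(M_v(a)_+,R\big)\Big].$$

The next lemma shows that the curvature of $H$ forces the fitted values to jump as the responses vary. Jump terms of this kind appear in the degrees of freedom of discontinuous estimators [12, 16].

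**Lemma 5.5.** *For large $n$, $\nu\mathcal W_\infty\ge c\tau$.*

*Proof.* Fix rows in general position such that $\mathcal A$ holds for some $z$. Coercivity does not depend on $z$. So $V(z,t)=\min G$ is finite and locally Lipschitz for $z\in\mathbb R^N$ and $\|t\|<4\sigma\sqrt\kappa$. Almost everywhere, the minimizer $\hat w$ is unique, exactly $\kappa$ of its residuals $r_i$ vanish, and $\nabla_tV=-\hat w$.

Let $A_I$ have rows $a_i$, $i\in I$. Using $\hat w+e$ as a competitor gives
$$V(z+A_Ie,t)\le V(z,t)-\langle t,e\rangle-H(\hat w+e)+H(\hat w),$$
with equality at $e=0$. Hence $A_I^T\nabla_zV=-t-\nabla H(\hat w)$ almost everywhere. Mixed distributional derivatives commute, so
$$\sum_i\partial_{z_i}\langle a_i,\hat w\rangle=-\operatorname{div}_t(A_I^T\nabla_zV)=\kappa+\operatorname{div}_t\Delta(\hat w). \tag{5.13}$$

Now fix everything except $z_i$. By (5.12), the positive part of $r_i$ equals $z_i-\langle a_i,v\rangle$ on the interval belonging to $v$, and vanishes elsewhere. Here $v$ ranges over the local minimizers of the objective without observation $i$ and with tilt $t+a_i$. The negative part has the same description with $(a_i,z_i)$ replaced by $(-a_i,-z_i)$. Therefore
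$$\partial_{z_i}r_i=1_{\{r_i\ne0\}}-\mathcal J_i,$$
where, as a measure in $z_i$, $\mathcal J_i$ consists of point masses of sizes $M_v(\pm a_i)_+$. There is one mass for each spurious local minimizer of the two objectives. Since $\sum_i1_{\{r_i\ne0\}}=N-\kappa$, (5.13) becomes the exact identity
$$\sum_i\mathcal J_i=\operatorname{div}_t\Delta(\hat w). \tag{5.14}$$

Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Integrate (5.14) against $\psi(t)=p(t)\theta(\|t\|/(\sigma\sqrt\kappa))$. Both sides become locally finite measures in $z$. We may therefore integrate against $1_{\mathcal A}\prod_if_\zeta(z_i)$ and then average over the rows.

On the right, integration by parts gives $E[1_{\mathcal A}\,\theta\,\langle t,\Delta(\hat w)\rangle/\sigma^2]+O(\tau/\kappa)$. By Lemma 5.2 and (5.4), this is at least $c\tau$.

On the left, wherever $1_{\mathcal A}\psi\ne0$, both objectives without observation $i$ are regular by Lemma 5.2. Also $\psi(t)\le(1+o(1))p(t\pm a_i)$, because $\alpha\sqrt\kappa=o(\sigma)$, and $f_\zeta\le(1+o(1))/(2\zeta)$. Substitute $t\pm a_i$ for the tilt, and sum over both signs and all $N$ indices. The left side is then at most $(1+o(1))\nu\mathcal W_\infty$. □

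**Theorem 5.6.** *Assume $\Sigma=\mathrm{Id}$, (A2) and (B).*

(i) *If $\tau\ge1/n$, then for large $n$,*
$$P(F\text{ has a spurious sharp local minimizer})\ge\frac{c\,\tau}{\tau+\log(2+1/\tau)} .$$

(ii) *The expected number of sharp local minimizers of $F$ is at least*
$$(1-o(1))\exp\Big\{(1-o(1))\frac{\tau}{2f(0)}\Big\}.$$

*Proof.* Part (ii) follows from Lemmas 5.1 and 5.3. For (i), put $K=C'(\tau+\log(2+1/\tau))$ with $C'$ large, and $R=K/\nu$. For large $n$ we have $K\le\lambda$.

We first show that $\nu\mathcal W_R\ge c\tau$. Let $v$ be a spurious local minimizer of a regular $G^\circ$, and let $v_0$ be its global minimizer. Then $M_v(a)\le\langle a,v_0-v\rangle$, and both points lie in $\mathcal C$. Hence
$$P_a(M_v>0)\le\tfrac12,\qquad E_a(M_v)_+\le\min(D(v),1).$$
By Lemma 5.4 and a dyadic sum, the points with $D(v)>R$ contribute at most $Ce^{-cK}+\nu e^{-c\lambda}$ to $\nu\mathcal W_\infty$. For large $C'$ and $n$, this is less than half the lower bound in Lemma 5.5.

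If $D(v)\le R$, then $M_v$ is $R$-Lipschitz. By Caffarelli's theorem [3], a standard Gaussian measure conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian measure. So $\pi$ inherits the Gaussian Cheeger inequality: $E\phi\le CE\|\nabla\phi\|$ for every Lipschitz $\phi\ge0$ that vanishes with probability at least $1/2$. Taking $\phi=(M_v-R)_+$ gives
$$E_a(M_v-R)_+\le CR\,P_a(M_v>R)\le C\,E_a\min\big((M_v)_+,R\big).$$
Together with Lemma 5.5, these estimates prove $\nu\mathcal W_R\ge c\tau$.

We now return to $N$ observations. Let $\mathcal S$ be the event that $\|t\|\le5\sigma\sqrt\kappa$ and $G$ has both a global minimizer $\hat w$ and a spurious local minimizer in $\mathcal C$.

Fix a regular $G^\circ$ and a row $a$, and consider the disjoint intervals (5.12). The last one is infinite and belongs to $v_0$. Let the first one belong to $v_1$. If $z$ lies in any interval except the first, then $z>\langle a,v_1\rangle+M_{v_1}(a)$. By (5.11) and (5.12), $v_1$ is then a local but not a global minimizer of $G$, so $\mathcal S$ holds.

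Consider the values of $z$ for which $\mathcal S$ holds and the new residual at $\hat w$ lies in $(0,R]$. Their total length is at least
$$R+\sum_{v\text{ spurious}}\min(M_v(a)_+,R)-\min(M_{v_1}(a),R)\ \ge\sum_{v\text{ spurious}}\min(M_v(a)_+,R).$$
All these values satisfy $|z|\le\alpha r_0+R\le\zeta$. Subtracting $a$ from the tilt changes its density by a factor $1+o(1)$. Summing over the $N$ observations, we obtain
$$E\big[X_K(\hat w)1_{\mathcal S}\big]\ge(1-o(1))\frac N{2\zeta}\mathcal W_R\ge c\tau .$$
By Lemma 5.4, the left side is at most $2K\,P(\mathcal S)+e^{-cK}$. For large $C'$, this gives $P(\mathcal S)\ge c\tau/K$. Lemma 5.1 transfers the conclusion to $F$. □

**Corollary 5.7.** *Under the assumptions of Theorem 5.6, the following are equivalent.*

(i) *$\tau\to0$.*

(ii) *With probability tending to one, $F$ has exactly one stationary point.*

(iii) *With probability tending to one, Algorithm 4.1 reaches a global minimizer from every starting point.*

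*Proof.* Theorem 4.4 with $q=1/3$ shows that (i) implies (ii) and (iii). If (i) fails, then $\tau$ is bounded away from zero along a subsequence. Along it, Theorem 5.6(i) gives a spurious sharp local minimizer with probability bounded away from zero. This contradicts both (ii) and (iii). □

## 6 Conclusions

The parameter $\tau=\gamma\lambda\kappa/(n\|x^*\|_2)$ determines whether sequential linear programming solves (1.1) from every starting point. When $\tau\to0$, the assertion in [14, Remark 4.5] holds for Gaussian designs, with an explicit bound on the number of linear programs. In the setting of Section 5, spurious local minimizers otherwise occur with nonvanishing probability. They lie in a region where the concavity of the penalty is negligible compared with the population curvature.

We have not shown that the probability in Theorem 5.6(i) tends to one as $\tau\to\infty$, or that the particular start $x^0=0$ fails in that regime. The data-dependent weights in the later stages of [14, Algorithm 4.6] are also outside our analysis.
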